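# Offline Reinforcement Learning in Linear MDPs at the Optimal Rate in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods for offline reinforcement learning in infinite-horizon linear MDPs have so far traded samples against time. The method of Gabbianelli, Neu, Okolo and Papini reads each transition once but needs order $\varepsilon^{-4}$ of them. Its successors need order $\varepsilon^{-2}$, but their running time is quadratic in the size of the dataset. We remove this trade-off. Our algorithm makes one pass over the data and finds an $\varepsilon$-optimal policy from $\widetilde O(dB^2C/\varepsilon^2)$ samples, where $d$ is the dimension, $B$ bounds the value parameters, and $C$ is the single-direction feature coverage ratio. It uses $O(|\mathcal A|d)$ operations per sample, plus an overhead polynomial in $d$ and in logarithms. It needs neither $C$ nor the feature covariance, and one proof covers discounted and average rewards. If the data can be stored, the same algorithm needs only $\widetilde O(dH^2C/\varepsilon^2)$ samples under the standard normalization, still in linear time, where $H$ bounds the span of the action-value functions. This improves the best previous bound known to us by a factor $dC$. A lower bound shows that both rates are optimal up to logarithms.

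## 1 Introduction

In offline reinforcement learning (RL), a policy has to be computed from logged transitions alone. One can only hope to compete with policies that the data cover, so guarantees are stated in terms of a *coverage ratio*. In linear MDPs [8], a particularly weak requirement is that the data cover one direction, namely the expected feature vector of the comparator policy [20].

Gabbianelli et al. [4] gave an algorithm for the infinite-horizon problem under this requirement. It runs stochastic gradient descent-ascent on the Lagrangian of a linear program, takes time linear in the number $n$ of samples, and handles both discounted and average rewards. Its sample complexity is of order $\varepsilon^{-4}$ and is quadratic in the coverage ratio. The authors left open whether these can be reduced to $\varepsilon^{-2}$ and to a linear dependence.

Hong and Tewari [5] reached the rate $\varepsilon^{-2}$ for discounted rewards. Neu and Okolo [15] then removed the need to know the coverage ratio, and theirs is the strongest guarantee we know of in this setting. Both methods give up linear time, since they perform order $\varepsilon^{-2}$ iterations that each process the whole dataset. For average rewards, recent results concern tabular MDPs [21] or assume full coverage [11]. Table 1 summarizes the bounds for linear MDPs. They leave the following question open:

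*Is the optimal sample complexity attainable in time linear in the size of the dataset?*

| Algorithm | Samples | Time in $n$ | Must know | Average reward |
|---|---|---|---|---|
| Gabbianelli et al. [4], $c=1/2$ | $d^3H^4C^2/\varepsilon^4$ | linear | covariance, coverage | yes |
| Gabbianelli et al. [4], $c=1$ | $d^2H^4C_{\varphi,1}^2/\varepsilon^4$ | linear | coverage | yes |
| Hong and Tewari [5] | order $\varepsilon^{-2}$ | quadratic | coverage | no |
| Neu and Okolo [15] | $d^2H^2C^2/\varepsilon^2$ | quadratic | neither | no |
| **Theorem 3.2** (one pass) | $d^2H^2C/\varepsilon^2$ | linear | neither | yes |
| **Theorem 5.1** (stored data) | $dH^2C/\varepsilon^2$ | linear | neither | yes |
| **Theorem 3.4** (lower bound) | $dH^2C/\varepsilon^2$ | | | yes |

*Table 1: Guarantees under the standard normalization of Section 2, without logarithms. Here $C=C_{\varphi,1/2}\le C_{\varphi,1}$ (see Section 3.1), and $H$ is $1/(1-\gamma)$ or a bound on the span. Our running times include an additive term polynomial in $d$ and in logarithms.*

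We show that it is. We keep the Lagrangian and the double loop of [4], but the loops do different work. In [4], the inner loop evaluates a fixed policy and the outer loop runs for order $\varepsilon^{-2}$ rounds. Our inner loop fixes only the importance weights, and the policy changes greedily with every sample. It returns a policy, a lower confidence bound on the return of that policy, and a direction in which to improve the weights. The outer loop then only has to search over a $d$-dimensional weight vector, which a cutting-plane method does in $\widetilde O(d)$ rounds. The coverage ratio controls just the second moment of the weights, so some cuts will be wrong. We therefore use soft cuts, which tolerate such errors.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_k(R)$ for the centered ball of radius $R$ in $\mathbb R^k$, and $\Pi$ for Euclidean projection. Functions on finite sets are identified with vectors, and $x_+=\max\{x,0\}$. In bounds, $c$ is a universal constant whose value may change from line to line.

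## 2 Preliminaries

Consider an MDP with finite state and action spaces $\mathcal X$ and $\mathcal A$, rewards $r(x,a)\in[0,1]$, transition matrix $P$, initial distribution $\nu_0$, and $\gamma\in[0,1]$. The case $\gamma=1$ stands for average rewards. Policies are stationary unless stated otherwise.

The occupancy measure $\mu^\pi$ is the normalized discounted state-action distribution of $\pi$ when $\gamma<1$. When $\gamma=1$ it is the Cesàro limit of the state-action distributions started from $\nu_0$. In both cases the return is $\rho(\pi)=\langle\mu^\pi,r\rangle\in[0,1]$. With $(Ev)(x,a)=v(x)$, we have the flow equation

$$E^\top\mu^\pi=(1-\gamma)\nu_0+\gamma P^\top\mu^\pi. \tag{1}$$

**Definition 2.1 (Linear MDP).** The MDP is linear if $r=\Phi\omega$ and $P=\Phi\Psi$, where $\Phi$ has known rows $\varphi(x,a)\in\mathbb R^d$, and $\omega$ and $\Psi$ are unknown. We scale the features so that $\|\varphi(x,a)\|\le1$. We are given constants with $\|\omega\|\le D_\omega$ and $\|\Psi v\|\le D_\psi\|v\|_\infty$ for all $v$, and we set $D=1+D_\omega+D_\psi$.

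The bound on $\Psi$ has the form used in [15]. The constant $D$ will appear in our rates only inside logarithms. Constant functions lie in the span of the features, because $\mathbf 1=\Phi\Psi\mathbf 1$.

Let $\varphi(x,\pi)=\sum_a\pi(a|x)\varphi(x,a)$ and $v_{\theta,\pi}(x)=\langle\varphi(x,\pi),\theta\rangle$. The *greedy policy* $\pi_\theta$ picks an action maximizing $\langle\varphi(x,a),\theta\rangle$, with ties broken in a fixed order. We write $v_\theta=v_{\theta,\pi_\theta}$.

**Assumption 2.2.** There is a known $B\ge1$ such that every policy $\pi$ has a pair $z^\pi=(\varrho^\pi,\theta^\pi)\in\mathbb B_{d+1}(B)$ with

$$\Phi\theta^\pi=r-\varrho^\pi\mathbf 1+\gamma Pv_{\theta^\pi,\pi}. \tag{2}$$

The hypotheses of both main theorems of [4] imply this with $B^2=1+D_\varphi^2D_\theta^2$, in their notation. One takes $\varrho^\pi=0$ if $\gamma<1$, and $\varrho^\pi=\rho(\pi)$ if $\gamma=1$. Taking the inner product of (2) with $\mu^\pi$ and using (1) gives

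$$\rho(\pi)=\varrho^\pi+(1-\gamma)\langle\nu_0,v_{\theta^\pi,\pi}\rangle. \tag{3}$$

Let $H\ge1$ bound the span $\max\Phi\theta^\pi-\min\Phi\theta^\pi$ for all $\pi$. For $\gamma<1$, the choice $H=1/(1-\gamma)$ is always valid.

The *standard normalization* is $D_\omega,D_\psi\le\sqrt d$. Under it one can take $B=4\sqrt d\,H$. To see this, shift $\Phi\theta^\pi$ by a constant into $[0,H]$ and adjust $\varrho^\pi$ so that (2) still holds. Then $|\varrho^\pi|\le H$ by (3), and $\theta^\pi$ can be chosen as $\omega+\Psi(\gamma v_{\theta^\pi,\pi}-\varrho^\pi\mathbf 1)$, which has norm at most $3\sqrt d\,H$.

## 3 Algorithm and Main Results

As in [4], the data are $n\ge3$ independent copies of $W=(X^0,X,A,R,X')$. Here $X^0\sim\nu_0$, $(X,A)\sim\mu_B$, $R=r(X,A)$ and $X'\sim P(\cdot|X,A)$. The distribution $\mu_B$ is arbitrary and unknown. Its covariance $\Lambda=\mathbb E[\varphi(X,A)\varphi(X,A)^\top]$ may be singular.

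For a weight function $w:\mathcal X\times\mathcal A\to\mathbb R$, a policy $\pi$ and a pair $z=(\varrho,\theta)$, define

$$\begin{aligned}
\delta(\pi,z;W)&=R-\varrho+\gamma v_{\theta,\pi}(X')-\langle\varphi(X,A),\theta\rangle,\\
f(w,\pi,z;W)&=\varrho+(1-\gamma)v_{\theta,\pi}(X^0)+w(X,A)\,\delta(\pi,z;W).
\end{aligned}$$

For linear weights $w_\beta=\Phi\beta$, the mean of $f$ is the reparametrized Lagrangian of [4] with $c=1$, which builds on [14]. The function $f$ is affine in each of $w$, $\pi$ and $z$. In particular, $f=w(X,A)R+\langle z,u(w,\pi;W)\rangle$ with

$$u(w,\pi;W)=\bigl(1,\ (1-\gamma)\varphi(X^0,\pi)\bigr)+w(X,A)\bigl(-1,\ \gamma\varphi(X',\pi)-\varphi(X,A)\bigr).$$

The two vectors in parentheses have squared norms at most $2$ and $5$. Hence, for $\|z\|\le B$ and $U=\sqrt{1+w(X,A)^2}$,

$$|\delta|\le4B,\qquad\|u\|^2\le7U^2,\qquad|f|\le4BU. \tag{4}$$

The algorithm reads a stream of $m\ge 3$ tuples and has a slack parameter $\varepsilon_0\ge0$. For one pass over the data we take $m=n$ and $\varepsilon_0=0$; Section 5 uses other values. Set

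$$L=\log m,\quad M=\lceil\log_2m\rceil,\quad T=\lceil20d\log(200BDm^2)\rceil,\quad K=\Bigl\lfloor\frac m{MT}\Bigr\rfloor,\quad\kappa=35B\sqrt{\frac LK}+2\varepsilon_0 .$$

If $K=0$ or $\kappa>1$, our guarantees are trivial and the algorithm returns any policy.

Otherwise it works in epochs of $K$ tuples. Epoch $t$ holds a vector $\beta_t$ fixed and runs gradient descent on $z$ against greedy policies. Write $\varphi_k=\varphi(X_k,A_k)$. With the iterates $(\pi_k,z_k)$ of the epoch frozen, define the concave function

$$\ell_t(\beta)=\frac1K\sum_{k=1}^Kf(w_\beta,\pi_k,z_k;W_k)-\kappa\sqrt{1+\frac1K\sum_{k=1}^K\langle\varphi_k,\beta\rangle^2}. \tag{5}$$

Its value at $\beta_t$ is the *score* of the epoch, and its gradient at $\beta_t$ defines a cut.

> **Algorithm 1: Primal-dual learning with soft cuts**
>
> For each scale $\alpha\in\{1,\frac12,\dots,2^{1-M}\}$, start with no cuts and do the following for $t=1,\dots,T$.
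>
> 1. Let $p_t$ be the density on $\mathbb B_d(mD)$ proportional to $\exp(-\sum_{i<t}h_i)$. Let $\beta_t$ be its approximate centroid, computed as in Lemma D.3.
> 2. Set $z_1=0$ and $G_0=0$. For $k=1,\dots,K$, read the next tuple $W_k$, write $z_k=(\varrho_k,\theta_k)$, and compute
> $$\pi_k=\pi_{\theta_k},\qquad w_k=\langle\varphi_k,\beta_t\rangle,\qquad G_k=G_{k-1}+1+w_k^2,$$
> $$z_{k+1}=\Pi_{\mathbb B_{d+1}(B)}\Bigl(z_k-\tfrac{B}{2\sqrt{G_k}}\,u(w_{\beta_t},\pi_k;W_k)\Bigr).$$
> 3. Record the policy $\bar\pi_t(a|x)=\frac1K\sum_k\pi_k(a|x)$ and the score $s_t=\ell_t(\beta_t)$.
> 4. Add the cut $h_t(\beta)=\bigl(1-\langle g_t,\beta-\beta_t\rangle/\alpha\bigr)_+$, where
> $$g_t=\nabla\ell_t(\beta_t)=\frac1K\sum_k\varphi_k\Bigl(\delta(\pi_k,z_k;W_k)-\kappa w_k\sqrt{K/G_K}\Bigr).$$
>
> Return the policy $\pi_{\rm out}$ with the highest score among all $MT$ epochs.

The policy $\bar\pi_t$ is stationary: at each step it draws a fresh index $k$ and acts greedily for $\theta_k$. The quantities $s_t$ and $g_t$ are obtained from running sums, so each tuple costs $O(|\mathcal A|d)$ operations and can then be discarded.

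Step 1 reads no data. By (4) and Cauchy–Schwarz, $\|g_t\|\le4B+\kappa\le5B$. Since $\alpha\ge1/m$, every cut is convex and $5Bm$-Lipschitz. By Lemma D.3, all the centroids together cost $\mathrm{poly}(d,\log(mBD))$ arithmetic operations.

### 3.1 Main result

For a comparator $\pi^*$, let $\lambda^*=\Phi^\top\mu^{\pi^*}$. The coverage ratios of [4] are $C_{\varphi,c}=\lambda^{*\top}\Lambda^{-2c}\lambda^*$ for $c\in\{1/2,1\}$. We use a regularized version of the smaller one.

**Definition 3.1.** With $\xi=1/(nD^2)$, the coverage ratio of $\pi^*$ is $C^*=\lambda^{*\top}(\Lambda+\xi I)^{-1}\lambda^*$.

We have $C^*\le C_{\varphi,1/2}\le C_{\varphi,1}$, because $\Lambda\preceq I$. Also $C_{\varphi,1/2}\ge1$, by Cauchy–Schwarz applied to $\langle\lambda^*,\Psi\mathbf 1\rangle=1$.

**Theorem 3.2.** *Let $\gamma\in[0,1]$, and consider a linear MDP satisfying Assumption 2.2. Algorithm 1 with $m=n$ and $\varepsilon_0=0$ makes one pass over the data and uses $O(|\mathcal A|dn)+\mathrm{poly}(d,\log(nBD))$ operations. For every comparator $\pi^*$,*

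$$\mathbb E\bigl[\rho(\pi^*)-\rho(\pi_{\rm out})\bigr]\le225\,B\sqrt{\frac{(1+C^*)\,LMT}{n}}\le c\,B\sqrt{\frac{d\,(1+C^*)\log^3(nBD)}{n}}.$$

Thus $\widetilde O(dB^2C_{\varphi,1/2}/\varepsilon^2)$ samples suffice. The corresponding bound in [4] is $O(dB^4C_{\varphi,1/2}^2\log|\mathcal A|/\varepsilon^4)$, and it requires knowledge of $\Lambda$ and of a bound on the ratio.

**Corollary 3.3.** *Under the standard normalization, one pass over $\widetilde O(d^2H^2C_{\varphi,1/2}/\varepsilon^2)$ samples gives expected suboptimality at most $\varepsilon$.*

Section 5 removes one factor of $d$ from this corollary by storing the data. The next theorem, proved in Appendix C, shows that the resulting rate and the rate of Theorem 3.2 are both optimal in their respective parameters.

**Theorem 3.4.** *Let $d\ge4$, $H\ge3$, $C\ge3$, $\gamma\in[1-1/H,1]$ and $n\ge1$. There is a family of linear MDPs with common features and three actions such that:*

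- *each MDP satisfies the standard normalization and has span bound $H$;*
- *$\mu_B$ is the occupancy measure of a known policy, and an optimal policy $\pi^*$ has $C_{\varphi,1/2}\le C$;*
- *if $n\ge d^2H^2C$, then Assumption 2.2 holds with $B=2H$.*

*Every algorithm that outputs a stationary policy satisfies, on some member of the family,*

$$\mathbb E\bigl[\rho(\pi^*)-\rho(\pi_{\rm out})\bigr]\ge\frac16\min\Bigl\{\frac12,\ H\sqrt{\frac{(d-3)C}{12n}}\Bigr\}.$$

## 4 Analysis

We analyze the algorithm on an i.i.d. stream from a general distribution $Q$ over tuples, so that the argument can be reused in Section 5. The three lemmas of this section are proved in Appendix A. Define

$$F_Q(w,\pi,z)=\mathbb E_{W\sim Q}\,f(w,\pi,z;W),\qquad J_Q(\beta)=\inf_{z=(\varrho,\theta)\in\mathbb B_{d+1}(B)}F_Q(w_\beta,\pi_\theta,z).$$

Linear weights can be negative, so the minimization defining $J_Q$ is not convex. The algorithm never has to solve it.

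The first lemma is a form of the double robustness of the Lagrangian (see [4, 7]).

**Lemma 4.1.** *Let $Q$ be the law of the tuple $W$ of Section 3.*

*(a) For all $w$ and $\pi$, we have $F_Q(w,\pi,z^\pi)=\rho(\pi)$.*

*(b) If $C^*\le n$, then $\beta^*=(\Lambda+\xi I)^{-1}\lambda^*$ satisfies*

$$\|\beta^*\|\le nD,\qquad\mathbb E_Q[w_{\beta^*}^2]\le C^*,\qquad J_Q(\beta^*)\ge\rho(\pi^*)-2B\sqrt{C^*/n}.$$

We will only need an approximate form of (a). A *clipped linear weight* is a function $w_\beta$ clipped to an interval $[-b,b]$ with $b\ge0$. We call $Q$ *$\varepsilon_0$-accurate* if

$$F_Q(w,\pi,z^\pi)\le\rho(\pi)+\varepsilon_0\sqrt{1+\mathbb E_Q[w^2]} \tag{6}$$

for every clipped linear weight $w$ and every finite average $\pi$ of greedy policies.

The second lemma says that the score is a lower confidence bound, whatever $\beta_t$ is. Because the weights are fixed during an epoch, the average of the objectives faced by $z$ is the objective of the single policy $\bar\pi_t$. It is therefore enough to have low regret against the single point $z^{\bar\pi_t}$. No policy $\pi_k$ is ever evaluated.

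**Lemma 4.2.** *If $Q$ is $\varepsilon_0$-accurate, then in each epoch $s_t\le\rho(\bar\pi_t)$ with probability at least $1-4/m$.*

The third lemma says that the cuts penalize every point of the ball.

**Lemma 4.3.** *Fix a scale $\alpha$. With probability at least $1-1/m$, every $\beta\in\mathbb B_d(mD)$ satisfies $\frac1T\sum_{t=1}^Th_t(\beta)\ge\frac1{10}$.*

An epoch with a low score penalizes a good weight vector only through noise. So some epoch must have a high score, as the next result makes precise.

**Proposition 4.4.** *Let $Q$ be $\varepsilon_0$-accurate and $K\ge1$. For $\beta^*\in\mathbb B_d(mD)$, set $\sigma=(\kappa+4B/\sqrt K)\sqrt{1+\mathbb E_Q[w_{\beta^*}^2]}$. Then*

$$\mathbb E\,\rho(\pi_{\rm out})\ge\min\{1,J_Q(\beta^*)\}-4\sigma .$$

*Proof.* We may assume $\sigma\le1$. Since $\sigma\ge39/\sqrt K\ge2/m$, some scale $\alpha$ lies in $[\sigma,2\sigma]$. Consider the $T$ epochs at this scale, and put

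$$\bar\rho=\min\{1,J_Q(\beta^*)\},\qquad\Delta=\bar\rho-\rho(\pi_{\rm out}),\qquad e_t=(\bar\rho-\ell_t(\beta^*))_+ .$$

The pair $(\pi_k,z_k)$ is determined before $W_k$ is read, and $\pi_k$ is greedy for $\theta_k$. So $f(w_{\beta^*},\pi_k,z_k;W_k)$ has conditional mean at least $\bar\rho$. Hence $e_t$ is at most the absolute value of an average of $K$ martingale differences, plus the penalty in (5) at $\beta^*$. By (4), each difference has second moment at most $16B^2(1+\mathbb E_Q[w_{\beta^*}^2])$. Minkowski's inequality gives

$$\mathbb E[e_t^2]\le\sigma^2. \tag{7}$$

Let $\mathcal E$ be the event that the conclusion of Lemma 4.2 holds in all $MT$ epochs and that of Lemma 4.3 holds at scale $\alpha$. Then

$$\mathbb P(\mathcal E^c)\le(4MT+1)/m\le5/K\le\sigma/2 .$$

On $\mathcal E$, the return $\rho(\pi_{\rm out})$ is at least the highest score, hence at least every $s_t$. By concavity of $\ell_t$,

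$$\langle g_t,\beta^*-\beta_t\rangle\ge\ell_t(\beta^*)-s_t\ge\Delta-e_t .$$

Lemma 4.3, applied at $\beta^*$, now gives

$$\frac\alpha{10}\le\frac1T\sum_{t=1}^T\bigl(e_t-(\Delta-\alpha)\bigr)_+ .$$

If $\Delta>\alpha$, we use $(x-y)_+\le x^2/(4y)$ with $y=\Delta-\alpha$ and obtain

$$\Delta\le\alpha+\frac5{2\alpha}\cdot\frac1T\sum_{t=1}^Te_t^2 .$$

This inequality also holds if $\Delta\le\alpha$. Outside $\mathcal E$ we have $\Delta\le1$. By (7) and $\alpha\in[\sigma,2\sigma]$,

$$\mathbb E\Delta\le\alpha+\frac{5\sigma^2}{2\alpha}+\frac\sigma2\le4\sigma.\qquad\square$$

*Proof of Theorem 3.2.* The running time was established in Section 3. The error bound exceeds $1$ if $n<MT$ or $C^*>n$, so assume that neither holds. Then $K\ge n/(2MT)$. By Lemma 4.1(a), the law of $W$ is $0$-accurate. Proposition 4.4, with the vector $\beta^*$ of Lemma 4.1(b), bounds the expected suboptimality by

$$2B\sqrt{\frac{C^*}n}+156B\sqrt{\frac{L(1+C^*)}K}\le225B\sqrt{\frac{(1+C^*)LMT}n}.\qquad\square$$

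## 5 Extension to Stored Datasets

The factor $d$ in Theorem 3.2 arises because each epoch uses fresh data. If the dataset is stored, the epochs can share it, by drawing the stream from it uniformly with replacement.

This also allows a more general data model. In this section $W_1,\dots,W_n$ are independent, but each pair $(X_i,A_i)$ may have its own distribution. We define $C^*$ with $\Lambda=\frac1n\sum_i\mathbb E[\varphi_i\varphi_i^\top]$. For deterministic pairs, $\Lambda$ is the empirical covariance, as in [15].

**Theorem 5.1.** *Let $\gamma\in[0,1]$, and consider a linear MDP satisfying Assumption 2.2 with a known span bound $H$. Run Algorithm 1 on $m=dn$ tuples resampled from the dataset, with $\varepsilon_0=c_0H\sqrt{d\log(n|\mathcal A|)/n}$, where $c_0$ is the universal constant of Lemma B.1. This takes $O(|\mathcal A|d^2n)+\mathrm{poly}(d,\log(nBD))$ operations. For every comparator $\pi^*$,*

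$$\mathbb E\bigl[\rho(\pi^*)-\rho(\pi_{\rm out})\bigr]\le c\sqrt{\frac{(B^2+dH^2)(1+C^*)\log^3(dn|\mathcal A|BD)}n}.$$

*In particular, under the standard normalization, $\widetilde O(dH^2C_{\varphi,1/2}/\varepsilon^2)$ samples suffice.*

The proof, in Appendix B, applies Proposition 4.4 to the empirical distribution. The bound matches Theorem 3.4 up to logarithms at every sample size.

## 6 Discussion and Final Remarks

**Comparison with earlier bounds.** Theorem 3.2 gives the two improvements sought in [4], namely the rate $\varepsilon^{-2}$ and a linear dependence on coverage, while keeping a single pass. It also attains the smaller ratio $C_{\varphi,1/2}$ without knowing or estimating $\Lambda$. This is possible because the centroid method needs no preconditioning: the Euclidean norm of $\beta^*$ enters only through a logarithm. Under the standard normalization, Corollary 3.3 improves on both variants in [4], up to logarithms. When $B$ does not grow with $d$, their variant $c=1$ has no explicit factor $d$, and its bound can be smaller at low accuracy.

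Neu and Okolo [15] prove an error bound $\widetilde O\bigl((1+C)dH/\sqrt n\bigr)$ for $H=1/(1-\gamma)$, in time quadratic in $n$. Theorem 5.1 gives $\widetilde O\bigl(H\sqrt{d(1+C)/n}\bigr)$ in linear time, and $H$ may be any bound on the span. Their guarantee holds with high probability over the data, whereas ours, like that of [4], is in expectation. For average rewards we bound the span of all policies, as [4] does. Zurek et al. [21] show that the span of the target policy alone does not suffice when only its stationary distribution is covered.

**Origin of the techniques.** Averaging best responses to a no-regret learner is a classical way to solve games [3], and it is used for feature matching in apprenticeship learning [19]. The inner loop is also related to the saddle-point imitation method of [13], with our weights in the role of the expert's data. The penalty in (5) serves a purpose similar to the stabilization term of [15]. Cutting at a sampled centroid is due to [2]. Replacing hard cuts by updates of a density, in order to tolerate wrong feedback, appears in contextual search [17] and in [1]. The lower bound follows the usual pattern of placing a bandit problem at the initial states. Our contribution is the division of work between the two loops, the self-normalized score, and an analysis of the cuts that uses only second moments.

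**Memory.** The output policy is described by $K$ vectors. For $\gamma<1$ this can be reduced if a non-stationary output is acceptable. Before each epoch, draw $N=\lceil\log n/(1-\gamma)\rceil$ independent uniform indices, and keep only those iterates. Act greedily for the $j$-th of them at the $j$-th step, and arbitrarily after $N$ steps. Averaged over the indices, the first $N$ steps have the same law as under $\bar\pi_t$. The scores do not depend on the indices, so the expected return of the output changes by at most $\gamma^N\le1/n$. The one-pass algorithm then stores only $O(dN)+\mathrm{poly}(d,\log(nBD))$ numbers.

**Open questions.** The centroid computations are polynomial in $d$ but of high degree, so a cheaper outer loop would be needed in practice. We also do not know whether one pass with small memory can achieve $dH^2C/\varepsilon^2$ under the standard normalization.

## References

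[1] N. Alon, S. Moran, S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.

[2] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.

[3] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

[4] G. Gabbianelli, G. Neu, N. Okolo, M. Papini. Offline primal-dual reinforcement learning for linear MDPs. arXiv:2305.12944, 2023.

[5] K. Hong, A. Tewari. A primal-dual algorithm for offline constrained reinforcement learning with linear MDPs. arXiv:2402.04493, 2024.

[6] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[7] N. Jiang, J. Huang. Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*, 2020.

[8] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

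[9] Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462, 2024.

[10] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] J. Lee, E. Ryu. Finite-time bounds for average-reward fitted Q-iteration. arXiv:2510.17391, 2025.

[12] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 2007.

[13] A. Moulin, G. Neu, L. Viano. Inverse Q-learning done right: offline imitation learning in $Q^\pi$-realizable MDPs. arXiv:2505.19946, 2025.

[14] O. Nachum, B. Dai. Reinforcement learning via Fenchel–Rockafellar duality. arXiv:2001.01866, 2020.

[15] G. Neu, N. Okolo. Offline RL via feature-occupancy gradient ascent. arXiv:2405.13755, 2024.

[16] F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

[17] R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.

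[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[19] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.

[20] A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

[21] M. Zurek, G. Zamir, Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

# Supplementary Material

## A Missing Proofs for the One-Pass Setting

### A.1 Proof of Lemma 4.1

(a) By (2), $\delta(\pi,z^\pi;W)$ has mean zero given $(X,A)$. The claim follows from (3).

(b) We have

$$\beta^{*\top}\Lambda\beta^*+\xi\|\beta^*\|^2=C^* .$$

This gives $\mathbb E_Q[w_{\beta^*}^2]\le C^*$ and $\|\beta^*\|\le\sqrt{C^*/\xi}\le nD$.

Fix $z=(\varrho,\theta)\in\mathbb B_{d+1}(B)$ and let $y=\omega-\theta+\Psi(\gamma v_\theta-\varrho\mathbf 1)$. Then

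$$\|y\|\le D_\omega+B+\sqrt2BD_\psi\le2BD .$$

The conditional mean of $\delta(\pi_\theta,z;W)$ given $(X,A)$ is $\langle\varphi(X,A),y\rangle$. Using $\Lambda\beta^*=\lambda^*-\xi\beta^*$ and then (1),

$$\begin{aligned}
F_Q(w_{\beta^*},\pi_\theta,z)&=\varrho+(1-\gamma)\langle\nu_0,v_\theta\rangle+\langle\mu^{\pi^*},\,r-\varrho\mathbf 1+\gamma Pv_\theta-\Phi\theta\rangle-\xi\langle\beta^*,y\rangle\\
&=\rho(\pi^*)+\langle\mu^{\pi^*},Ev_\theta-\Phi\theta\rangle-\xi\langle\beta^*,y\rangle .
\end{aligned}$$

The middle term is nonnegative, because $v_\theta(x)=\max_a\langle\varphi(x,a),\theta\rangle$. The last term has absolute value at most $2BD\sqrt{\xi C^*}=2B\sqrt{C^*/n}$. $\square$

### A.2 Proof of Lemma 4.2

Condition on everything up to and including the choice of $\beta_t$. Write

$$w=w_{\beta_t},\qquad\bar\pi=\bar\pi_t,\qquad\bar z=z^{\bar\pi},\qquad U_k=\sqrt{1+w_k^2},\qquad G=G_K=\sum_kU_k^2 .$$

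The point $\bar z$ depends on the data of the epoch, so each estimate below is uniform over $\mathbb B_{d+1}(B)$.

*Step 1: regret.* Let $u_k=u(w,\pi_k;W_k)$ and $\eta_k=B/(2\sqrt{G_k})$. Lemma D.1, the bound (4) and the inequality $\sum_kU_k^2/\sqrt{G_k}\le2\sqrt G$ give

$$\sum_k\bigl[f(w,\pi_k,z_k;W_k)-f(w,\pi_k,\bar z;W_k)\bigr]=\sum_k\langle z_k-\bar z,u_k\rangle\le4B\sqrt G+\tfrac72B\sqrt G\le8B\sqrt{LG}. \tag{8}$$

*Step 2: clipping.* The weights are clipped only in the analysis. Let $U=\sqrt{1+w(X,A)^2}$. The map $\tau\mapsto\mathbb E_Q\min\{U^2/\tau^2,1\}$ is continuous, equals $1$ at $\tau=1$, and tends to $0$ as $\tau\to\infty$. Since $\kappa\le1$ implies $K\ge8L$, there is a $\tau\ge1$ at which it equals $8L/K$.

Let $\tilde w$ be $w$ clipped to $[-\sqrt{\tau^2-1},\sqrt{\tau^2-1}]$, and let $\tilde w_k=\tilde w(X_k,A_k)$. Then

$$1+\tilde w(X,A)^2=\min\{U^2,\tau^2\},\qquad1+\mathbb E_Q[\tilde w^2]=8L\tau^2/K. \tag{9}$$

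The variables $\min\{U_k^2/\tau^2,1\}$ are i.i.d. in $[0,1]$, and their sum has mean $8L$. By the multiplicative Chernoff bounds, the sum lies in $[4L,16L]$ with probability at least $1-2e^{-L}$. On this event,

$$4L\tau^2\le G,\qquad\#\{k:U_k>\tau\}\le16L. \tag{10}$$

By Cauchy–Schwarz, $\sum_k|w_k-\tilde w_k|\le\sum_{k:U_k>\tau}U_k\le4\sqrt{LG}$. Since $|\delta|\le4B$,

$$\sum_k\bigl[f(w,\pi_k,\bar z;W_k)-f(\tilde w,\pi_k,\bar z;W_k)\bigr]\le16B\sqrt{LG}. \tag{11}$$

*Step 3: concentration.* Let $Y_k=(\tilde w_kR_k,\ u(\tilde w,\pi_k;W_k))\in\mathbb R^{d+2}$. Let $\mathbb E_k$ denote expectation given everything before $W_k$. For all $z$,

$$f(\tilde w,\pi_k,z;W_k)=\langle(1,z),Y_k\rangle,\qquad F_Q(\tilde w,\pi_k,z)=\langle(1,z),\mathbb E_kY_k\rangle .$$

By (4), $\|Y_k\|^2\le8(1+\tilde w_k^2)$. By (9), the differences $Y_k-\mathbb E_kY_k$ therefore have norm at most $2\sqrt8\,\tau$, and their conditional second moments sum to at most $64L\tau^2$. By Lemma D.2, with probability at least $1-2e^{-L}$,

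$$\Bigl\|\sum_k(Y_k-\mathbb E_kY_k)\Bigr\|\le\tfrac{16}3\sqrt8\,L\tau .$$

We have $\|(1,\bar z)\|\le\sqrt2B$, and (10) gives $L\tau\le\frac12\sqrt{LG}$. Hence

$$\sum_k\bigl[f(\tilde w,\pi_k,\bar z;W_k)-F_Q(\tilde w,\pi_k,\bar z)\bigr]\le11B\sqrt{LG}. \tag{12}$$

*Step 4: averaging the policies.* The function $F_Q$ is affine in $\pi$, and $\tilde w$ does not depend on $k$. By (6), (9) and (10),

$$\frac1K\sum_kF_Q(\tilde w,\pi_k,\bar z)=F_Q(\tilde w,\bar\pi,z^{\bar\pi})\le\rho(\bar\pi)+\varepsilon_0\sqrt{2G/K}. \tag{13}$$

Add (8), (11) and (12), divide by $K$, and apply (13). With probability at least $1-4e^{-L}=1-4/m$,

$$\frac1K\sum_kf(w,\pi_k,z_k;W_k)\le\rho(\bar\pi)+\kappa\sqrt{G/K}.$$

By (5), this is the inequality $s_t\le\rho(\bar\pi)$. $\square$

### A.3 Proof of Lemma 4.3

Call epoch $t$ *central* if every closed half-space containing $\beta_t$ has $p_t$-mass at least $1/3$. By Lemma D.3, each epoch is central with conditional probability at least $0.99$. By the Azuma–Hoeffding inequality, at least $0.85T$ epochs are central, except with probability $\exp(-2\cdot0.14^2\,T)$. This is at most $1/m$, because $T\ge40\log m$. We work on the event that $0.85T$ epochs are central.

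Let $Z_t$ be the mean of $\exp(-\sum_{i<t}h_i)$ under the uniform distribution on $\mathbb B_d(mD)$. Then $Z_1=1$ and $Z_{t+1}/Z_t=\mathbb E_{p_t}[e^{-h_t}]\le1$.

We have $h_t\ge1$ on the set $\{\beta:\langle g_t,\beta-\beta_t\rangle\le0\}$. In a central epoch this set has mass at least $1/3$, so

$$Z_{t+1}/Z_t\le1-\tfrac13(1-e^{-1})\le e^{-0.236}.$$

It follows that $Z_{T+1}\le e^{-T/5}$.

Now fix $\beta\in\mathbb B_d(mD)$ and let $\zeta=1/(200BDm^2)$. The set $(1-\zeta)\beta+\zeta\,\mathbb B_d(mD)$ lies in the ball and has relative volume $\zeta^d\ge e^{-T/20}$. Its points are within distance $2\zeta mD$ of $\beta$. Each cut is $5Bm$-Lipschitz, so on this set it is at most $h_t(\beta)+1/20$. Therefore

$$e^{-T/5}\ge Z_{T+1}\ge\exp\Bigl(-\frac T{20}-\sum_th_t(\beta)-\frac T{20}\Bigr),$$

which gives $\sum_th_t(\beta)\ge T/10$. $\square$

## B Analysis for Stored Datasets

Let $\widehat Q$ be the empirical distribution of $W_1,\dots,W_n$, and let $Q$ be the average of their laws. Then $Q$ is a distribution of the kind considered in Section 3, with covariance $\Lambda$, so Lemma 4.1 applies to it. Write $\iota=d\log(n|\mathcal A|)$, and let $\varsigma_1,\dots,\varsigma_n$ be independent uniform signs.

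**Lemma B.1.** *There is a universal constant $c_0$ such that, with probability at least $1-1/n$, the distribution $\widehat Q$ is $\varepsilon_0$-accurate for $\varepsilon_0=c_0H\sqrt{\iota/n}$.*

*Proof.* Let $\pi$ be a finite average of greedy policies. Write $v=v_{\theta^\pi,\pi}$ and $w_i=w(X_i,A_i)$. By (2) and (3),

$$F_{\widehat Q}(w,\pi,z^\pi)-\rho(\pi)=\frac{1-\gamma}n\sum_i\bigl(v(X_i^0)-\langle\nu_0,v\rangle\bigr)+\frac\gamma n\sum_iw_i\bigl(v(X_i')-(Pv)(X_i,A_i)\bigr). \tag{14}$$

The right side is linear in $v$ and vanishes on constants. Up to an additive constant, $v$ is a convex combination of members of

$$\mathcal V=\{v_{\theta,\pi_\vartheta}:\ \vartheta,\theta\in\mathbb R^d,\ 0\le\Phi\theta\le H\}.$$

It is therefore enough to bound (14) uniformly over $v\in\mathcal V$ and over clipped linear weights.

*A fixed weight vector.* For independent random states $S_1,\dots,S_n$, define a seminorm on $\mathbb R^n$ by

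$$N(e)=\sup_{v\in\mathcal V}\Bigl|\sum_ie_i\bigl(v(S_i)-\mathbb Ev(S_i)\bigr)\Bigr| .$$

Let $\|e\|=1$. By symmetrization, $\mathbb EN(e)\le2\,\mathbb E\sup_{v\in\mathcal V}|\sum_i\varsigma_ie_iv(S_i)|$.

Condition on the states. The actions of $\pi_\vartheta$ at these states are determined by the signs of at most $n|\mathcal A|^2$ linear functions of $\vartheta$. By Lemma D.4(a), there are at most $(2n|\mathcal A|^2+1)^d$ action patterns.

For each pattern, the vectors $(v(S_i))_i$ lie in the $\ell_\infty$-ball of radius $H$ of a subspace of dimension at most $d$. This ball has an $(H/\sqrt n)$-net in $\ell_\infty$ with at most $(1+2\sqrt n)^d$ points. Passing to the net changes the signed sum by at most $\|e\|_1H/\sqrt n\le H$. At each net point, the signed sum is sub-Gaussian with parameter $H$. The maximal inequality gives $\mathbb EN(e)\le cH\sqrt\iota$.

Changing $S_i$ changes $N(e)$ by at most $H|e_i|$. By McDiarmid's inequality, for every $y>0$,

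$$\mathbb P\bigl(N(e)>cH\sqrt\iota+H\sqrt{y/2}\bigr)\le e^{-y}. \tag{15}$$

Take $S_i=X_i^0$ and $e=\mathbf 1/\sqrt n$. This bounds the first term of (14) by $cH\sqrt{\iota/n}$, with probability at least $1-1/(2n)$.

*All clipped linear weights.* Condition on all pairs $(X_i,A_i)$ and take $S_i=X_i'$. The signs of the $2n$ linear functions $(\beta,b)\mapsto\langle\varphi_i,\beta\rangle\pm b$ determine which weights are clipped, and on which side. For each sign pattern, the vector $(w_i)_i$ is linear in $(\beta,b)$. So all weight vectors lie in a union of at most $(4n+1)^{d+1}$ subspaces of dimension at most $d+1$.

The unit sphere of each subspace has a $\frac12$-net with at most $5^{d+1}$ points. The supremum of a seminorm over the sphere is at most twice its maximum over the net. Apply (15) to all net points, with $y=c\iota$. With probability at least $1-1/(2n)$, every clipped linear weight satisfies

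$$N\bigl((w_i)_i\bigr)\le cH\sqrt\iota\,\Bigl(\sum_iw_i^2\Bigr)^{1/2}.$$

The second term of (14) is then at most $cH\sqrt{\iota/n}\,\bigl(\mathbb E_{\widehat Q}[w^2]\bigr)^{1/2}$. Adding the two bounds gives (6). $\square$

**Lemma B.2.** *Let $\beta^*$ be as in Lemma 4.1(b), and let*

$$\Xi=\sup_{z=(\varrho,\theta)\in\mathbb B_{d+1}(B)}\bigl|F_{\widehat Q}(w_{\beta^*},\pi_\theta,z)-F_Q(w_{\beta^*},\pi_\theta,z)\bigr| .$$

*Then $\mathbb E\,\Xi\le cB\sqrt{(1+C^*)\log^3(n|\mathcal A|)/n}$.*

*Proof.* Write $f_i(z)=f(w_{\beta^*},\pi_\theta,z;W_i)$, $w_i=\langle\varphi_i,\beta^*\rangle$, $U_i=\sqrt{1+w_i^2}$ and $G=\sum_iU_i^2$. By symmetrization,

$$\mathbb E\,\Xi\le\frac2n\,\mathbb E\sup_z\Bigl|\sum_i\varsigma_if_i(z)\Bigr| .$$

Condition on the data. Let $\|z\|_*$ be the maximum of $|\varrho|$ and of $|\langle\varphi(x,a),\theta\rangle|$, over all actions $a$ and the at most $3n$ states $x$ in the data. Since $v_\theta$ is a maximum over actions,

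$$|f_i(z)-f_i(z')|\le(2+3|w_i|)\|z-z'\|_*\le4U_i\|z-z'\|_* .$$

So the signed sum has sub-Gaussian increments with respect to $4\sqrt G\,\|\cdot\|_*$. At $z=0$, its mean absolute value is at most $\sqrt G$.

By Lemma D.4(b), the logarithm of the covering number of $\mathbb B_{d+1}(B)$ at radius $s$ in $\|\cdot\|_*$ is at most $cB^2\log(n|\mathcal A|)/s^2$. Apply Dudley's chaining bound down to the radius $B/\sqrt n$. The remaining approximation error is at most $\sum_i4U_iB/\sqrt n\le4B\sqrt G$. Thus

$$\mathbb E_\varsigma\sup_z\Bigl|\sum_i\varsigma_if_i(z)\Bigr|\le c\sqrt G\Bigl(B+\int_{B/\sqrt n}^{2B}\frac{B\sqrt{\log(n|\mathcal A|)}}s\,ds\Bigr)\le cB\sqrt G\,\log^{3/2}(n|\mathcal A|).$$

Finally, $\mathbb E\sqrt G\le\sqrt{n(1+C^*)}$. $\square$

*Proof of Theorem 5.1.* The running time follows from Section 3 with $m=dn$. If $C^*>n$ or $K=0$, the claimed bound exceeds $1$ for a suitable $c$. Otherwise $K\ge dn/(2MT)$, and hence

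$$L/K\le c\log^3(dnBD)/n .$$

Given the dataset, the stream is i.i.d. from $\widehat Q$. By Lemma 4.1(b),

$$\min\{1,J_{\widehat Q}(\beta^*)\}\ge\rho(\pi^*)-2B\sqrt{C^*/n}-\Xi .$$

On the event of Lemma B.1, Proposition 4.4 bounds the conditional expected suboptimality by

$$2B\sqrt{C^*/n}+\Xi+4\Bigl(39B\sqrt{L/K}+2\varepsilon_0\Bigr)\sqrt{1+\mathbb E_{\widehat Q}[w_{\beta^*}^2]} .$$

The complement of that event contributes at most $1/n$. By Jensen's inequality, the last square root has mean at most $\sqrt{1+C^*}$. Lemma B.2 completes the proof. $\square$

## C Proof of Theorem 3.4

**Construction.** Let $S=d-3$ and $\zeta=\min\{1/2,\ H\sqrt{SC/(12n)}\}$. Define $p$ by $\gamma(1-p)=1-1/H$, so that $0\le\gamma p\le1/H$.

The states are the contexts $1,\dots,S$ and two further states $\mathsf g$ and $\mathsf b$. The actions are $\{-1,0,1\}$, and $\nu_0$ is uniform on the contexts. The reward is $1$ at $\mathsf g$ and $0$ elsewhere. The family is indexed by $s\in\{-1,1\}^S$, with the following transitions.

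- From context $x$, action $a$ leads to $\mathsf g$ with probability $(1+\zeta as_x)/2$, and to $\mathsf b$ otherwise.
- From $\mathsf g$ or $\mathsf b$, every action leads to a uniformly random context with probability $p$. Otherwise the state does not change.

**Linearity.** With an orthonormal basis $e_0,e_1,\dots,e_S,e_{\mathsf g},e_{\mathsf b}$, set

$$\varphi(x,a)=(e_0+ae_x)/\sqrt2,\qquad\varphi(\mathsf g,a)=e_{\mathsf g},\qquad\varphi(\mathsf b,a)=e_{\mathsf b}.$$

Then $\omega=e_{\mathsf g}$, and $Pv=\Phi\Psi v$ holds with

$$\Psi v=\frac{v(\mathsf g)+v(\mathsf b)}{\sqrt2}\,e_0+\zeta\,\frac{v(\mathsf g)-v(\mathsf b)}{\sqrt2}\sum_xs_xe_x+\sum_{y\in\{\mathsf g,\mathsf b\}}\bigl((1-p)v(y)+p\langle\nu_0,v\rangle\bigr)e_y .$$

Hence $\|\Psi v\|^2\le(2\max\{1,\zeta^2S\}+2)\|v\|_\infty^2\le d\|v\|_\infty^2$. This is the standard normalization.

**Returns.** For a policy $\pi$, let

$$t_x=\sum_aa\,\pi(a|x)\in[-1,1],\qquad\chi=\frac1S\sum_x\frac{1+\zeta s_xt_x}2\le\frac34 .$$

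By (1), the contexts have equal occupancy, with total mass $m_0=1/(1+\gamma H)\le1/H$. The other two states have total mass $m_1=1-m_0\ge2/3$, and $\rho(\pi)=m_1\chi$. So the policy $\pi^*$ that plays $s_x$ at context $x$ is optimal, and

$$\rho(\pi^*)-\rho(\pi)=\frac{m_1\zeta}S\sum_x\frac{1-s_xt_x}2. \tag{16}$$

**Value parameters.** Let $\varrho=\gamma^2pH\chi/(1+\gamma p)$, which lies in $[0,3\gamma/4]$. Direct substitution shows that (2) is solved by this $\varrho$ and by $q=\Phi\theta^\pi$ with

$$q(\mathsf g,a)=H,\qquad q(\mathsf b,a)=0,\qquad q(x,a)=\gamma H\,\frac{1+\zeta as_x}2-\varrho .$$

Since $H\ge3$ and $\zeta\le1/2$, all these values lie in $[0,H]$. The parameter is

$$\theta^\pi=He_{\mathsf g}+\sqrt2\Bigl(\frac{\gamma H}2-\varrho\Bigr)e_0+\frac{\gamma H\zeta}{\sqrt2}\sum_xs_xe_x ,$$

so $\|z^\pi\|^2\le1+\frac32H^2+\frac12H^2\zeta^2S$. If $n\ge d^2H^2C$, then $\zeta^2S\le1$ and $\|z^\pi\|\le2H$.

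**Coverage.** Let $\eta=2m_0/C\le1$. The behavior policy plays each of $\pm1$ with probability $\eta/2$, and $0$ otherwise. Its occupancy measure does not depend on $s$.

The matrix $\Lambda$ is diagonal. Its entries are $m_0/2$ at $e_0$, $m_0\eta/(2S)$ at each $e_x$, and $m_1/2$ at $e_{\mathsf g}$ and $e_{\mathsf b}$. The corresponding entries of $\lambda^*$ are $m_0/\sqrt2$, $m_0s_x/(\sqrt2S)$ and $m_1(1\pm\zeta)/2$. Therefore

$$C_{\varphi,1/2}=m_0+\frac{m_0}\eta+m_1(1+\zeta^2)\le\frac54+\frac C2\le C .$$

**Testing.** Let $s$ and $s'$ differ only at $x$. A tuple carries information about the difference only if $X=x$ and $A\ne0$. This has probability $m_0\eta/S\le2/(H^2CS)$. The relative entropy between the two laws of the dataset is thus at most

$$\frac{2n}{H^2CS}\,\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac{6n\zeta^2}{H^2CS}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The losses $(1-t_x)/2$ and $(1+t_x)/2$ are nonnegative and sum to $1$. So the expected loss at $x$, averaged over $s$ and $s'$, is at least $1/4$. Averaging (16) over a uniformly random $s$ gives expected suboptimality at least $m_1\zeta/4\ge\zeta/6$. $\square$

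## D Auxiliary Lemmas

**Lemma D.1 (Online gradient descent; see [16]).** *Let $z_1\in\mathbb B_{d+1}(B)$ and $z_{k+1}=\Pi_{\mathbb B_{d+1}(B)}(z_k-\eta_ku_k)$, with arbitrary vectors $u_k$ and steps $\eta_1\ge\dots\ge\eta_K>0$. Then, for all $z\in\mathbb B_{d+1}(B)$,*

$$\sum_{k=1}^K\langle z_k-z,u_k\rangle\le\frac{2B^2}{\eta_K}+\frac12\sum_{k=1}^K\eta_k\|u_k\|^2 .$$

**Lemma D.2 (Bernstein's inequality for vector martingales; a consequence of [18, Theorem 3.4]).** *Let $\Delta_1,\dots,\Delta_K$ be martingale differences in a Euclidean space. Suppose that $\|\Delta_k\|\le b$ and $\sum_k\mathbb E_k\|\Delta_k\|^2\le V$ almost surely. Then, with probability at least $1-2e^{-L}$,*

$$\Bigl\|\sum_k\Delta_k\Bigr\|\le\sqrt{2VL}+\tfrac23bL .$$

**Lemma D.3 (Approximate centroids; cf. [2]).** *Let $V$ be convex and $\Gamma$-Lipschitz on $\mathbb B_d(R)$, and let $p\propto e^{-V}$ on this ball. With $\mathrm{poly}(d,\log(2+R\Gamma))$ evaluations of $V$ and arithmetic operations, one can compute a point $\beta\in\mathbb B_d(R)$ such that, with probability at least $0.99$, every closed half-space containing $\beta$ has $p$-mass at least $1/3$.*

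*Proof.* We use two known facts.

1. One can sample a point of the ball whose law is within total variation distance $\eta$ of $p$, at cost $\mathrm{poly}(d,\log(2+R\Gamma),1/\eta)$. This is the rounding and sampling result for log-concave densities of [6, 12], started from an approximate minimizer of $V$. Sharper bounds are given in [9].
2. A real log-concave random variable with mean $0$ and variance $1$ has density at most $1$, and it is nonpositive with probability at least $1/e$ [12, Lemmas 5.4 and 5.5].

Let $\beta$ be the mean of $N=180000\,d$ independent samples, each with $\eta=1/(200N)$. Except with probability $1/200$, they can be coupled with exact samples from $p$.

Let $\bar\beta$ and $\Sigma$ be the mean and covariance of $p$. For exact samples, $\mathbb E\|\Sigma^{-1/2}(\beta-\bar\beta)\|^2=d/N$. By Markov's inequality, $\|\Sigma^{-1/2}(\beta-\bar\beta)\|\le1/30$ except with probability $1/200$. In that case, in every direction, $\beta$ is within $1/30$ of a standard deviation of the mean. One-dimensional marginals of $p$ are log-concave. By the second fact, every closed half-space containing $\beta$ has mass at least $1/e-1/30\ge1/3$. $\square$

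**Lemma D.4 (Standard counting and covering bounds).**

*(a) Any $q$ linear functions on $\mathbb R^k$ realize at most $\sum_{i\le k}2^i\binom qi\le(2q+1)^k$ sign patterns in $\{-,0,+\}^q$.*

*(b) Let $\|z\|_*=\max_{j\le q}|\langle y_j,z\rangle|$, where $\|y_j\|\le1$. Then $\mathbb B_k(B)$ can be covered by $\exp\bigl(cB^2\log(2q)/s^2\bigr)$ balls of radius $s$ in $\|\cdot\|_*$.*

Part (a) is the usual bound on the number of faces of a hyperplane arrangement. Part (b) is the dual Sudakov inequality [10, Section 3.3], combined with the bound $\mathbb E\|g\|_*\le\sqrt{2\log(2q)}$ for a standard Gaussian vector $g$.
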